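# Alternation Complexity of Learning Fixed-Length Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner for deterministic finite automata must alternate between membership and equivalence queries. We ask how many alternations it can save by making many equivalence queries in a row, when all strings of the target have the same length. For targets of bounded width we determine, up to constant factors, the trade-off among the number of alternations, the number of queries of each type, and the size of the hypotheses. In particular, with $n$ states and $a$ alternations, $2\le a\le n/\log n$, the least common bound on the other three resources is $2^{\Theta(\sqrt{(n/a)\log a})}$. For $a\ge n^{\varepsilon}$ this holds for all fixed-length languages. By contrast, a learner restricted to $a$ equivalence queries is known to need $2^{\Theta(n/a)}$ membership queries, up to polynomial factors.

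## 1. Introduction

In Angluin's model of query learning, a learner identifies a language by asking whether strings belong to it and by proposing hypotheses, to which a teacher replies with counterexamples. For deterministic finite automata (dfa), the two kinds of queries are much stronger together than equivalence queries are alone.

**Proposition 1.1.**

(1) [1] Dfa are learnable in polynomial time from membership and equivalence queries.

(2) [2] A learner for $n$-state dfa that uses only equivalence queries needs $2^{\Omega(\sqrt n)}$ queries, or a hypothesis of that size.

Balcázar, Díaz, Gavaldà, and Watanabe studied how often a learner must *alternate* between the two kinds, and how few equivalence queries it can ask.

**Proposition 1.2.** [3, 4]

(1) A learner for $n$-state dfa that alternates at most $a$ times needs $2^{\Omega(\sqrt{n/(a+1)})}$ queries, or a hypothesis of that size.

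(2) If counterexamples have length at most $m$, then $n/b$ equivalence queries and $2^b(n+m)^{O(1)}$ membership queries suffice.

(3) Even for targets contained in $\{0,1\}^m$, a learner needs $\lfloor (n-2)/m\rfloor$ equivalence queries or $2^m-\lfloor (n-2)/m\rfloor$ membership queries.

Thus learning with $a$ equivalence queries costs $2^{\Theta(n/a)}$, up to polynomial factors. For $a$ alternations, the exponent lies somewhere between $\sqrt{n/a}$ and $n/a$. The learner in (2) goes back to membership queries after every counterexample, which suggests our question:

*How much more is a long run of equivalence queries worth than a single one?*

We answer it for fixed-length languages, the kind of target on which the lower bounds in [3] are based. These are the languages of ordered binary decision diagrams with a known variable order.

Allow the learner $2^h$ membership queries and $2^k$ equivalence queries, with hypotheses of at most $2^\sigma$ states. Let $\mathrm{Alt}_w(n;h,k,\sigma)$ be the number of alternations it needs for fixed-length targets with at most $n$ states and width at most $w$. Section 2 gives the exact definition.

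**Theorem 1.3.** For every fixed $w\ge5$ there is a constant $C$ such that the following holds for all $h,k,\sigma\ge C\log n$. If $h+k\sigma\le n/C$, then

$$\mathrm{Alt}_w(n;h,k,\sigma)=\Theta\left(\frac{n}{hk}\log\frac{n}{k\sigma}+\frac{n}{h+k\sigma}\right).$$

If $h+k\sigma\ge Cn$, then $\mathrm{Alt}_w(n;h,k,\sigma)=0$.

When $h\le\sigma$ and $k\sigma\le n^{1-\varepsilon}$, no bound on the width is needed, and the answer is $\Theta(n\log n/(hk))$. In this range, a run of $2^k$ equivalence queries is worth $\Theta(k/\log n)$ isolated ones. For example, let all three budgets be $2^{n^{1/3}}$. Then every learner asks $\Omega(n^{2/3})$ equivalence queries, but the number of alternations needed is only $\Theta(n^{1/3}\log n)$.

First, in Section 3, we prove the lower bound. Following [3], we hide copies of Angluin's hard languages behind passwords. The new point is that many copies can share almost all of their states.

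Second, in Section 4, we give the learner. Bshouty et al. [5] used majorities of sampled concepts as hypotheses. Hellerstein, Kletenik, Sellie, and Servedio [8] showed, for DNF, that a small sample suffices if one accepts more queries. Their argument transfers directly to our case of zero alternations, but their sample size grows with the length of the strings. We make it depend only on the length of the part of the automaton that has to be changed. One run of equivalence queries can then refute every automaton close to the current one. We combine this with the lookahead of [3] and the counterexample analysis of Rivest and Schapire [12].

Finally, in Section 5, we match the two bounds. All our results concern queries: the learner of Section 4 uses exhaustive search, and we do not claim that its running time is polynomial in its budgets.

The trade-off between the numbers of queries of the two kinds was studied further in [6, 9]. For the learning of decision diagrams, see [7, 11]. We know of no earlier learner for these targets that uses consecutive equivalence queries to interpolate between zero alternations and Proposition 1.2 (2).

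## 2. Preliminaries

The alphabet is $\Sigma=\{0,1\}$, and $\lambda$ is the empty string. We write $x[i]$ for the $i$th bit of $x$, $\|A\|$ for the cardinality of $A$, and $[j]$ for $\{1,\dots,j\}$. A language $L$ is identified with its characteristic function $L(x)$. Logarithms are binary, and all dfa are complete.

Let $L\subseteq\Sigma^m$. The *residual* of a string $u$ is $\{v:uv\in L\}$. Let $w_i(L)$ be the number of distinct residuals of strings of length $i$, which we call the residuals at *level* $i$. The *width* of $L$ is $\max_{0\le i\le m}w_i(L)$.

For $1\le m<n$ and $2\le w\le n$, let $\mathcal F(n,m,w)$ consist of the subsets of $\Sigma^m$ that have width at most $w$ and are accepted by a dfa with at most $n$ states. Taking $w=n$ puts no restriction on the width. Nonempty residuals at different levels are different, so every $L\in\mathcal F(n,m,w)$ satisfies

$$\sum_{i=0}^m w_i(L)\le 2n. \tag{1}$$

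### Queries, Budgets, and Alternations

A *membership query* $x$ is answered by $L(x)$, where $L$ is the target. An *equivalence query* is a dfa, called a *hypothesis*. It is answered by "yes" if it accepts $L$, and otherwise by any string that it misclassifies.

Learners are deterministic, know all numerical parameters, and must output a dfa for the target. We may assume that they never repeat a query. It therefore makes no difference whether the teacher's choice of counterexamples depends on earlier queries. All counterexamples in our proofs have length $m$, so the results also hold in the bounded learning model of [3].

Let $h,k,\sigma$ be positive integers. An *$(h,k,\sigma)$-learner* for a class obeys the following limits for every target in the class and every teacher:

- it asks at most $2^h$ membership queries;
- it asks at most $2^k$ equivalence queries;
- each hypothesis has at most $2^\sigma$ states.

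A *phase* is a maximal run of queries of one type, and an *alternation* is a change of phase. Define $\mathrm{Alt}_w(n;h,k,\sigma)$ as the least $a$ such that, for every $m<n$, the class $\mathcal F(n,m,w)$ has an $(h,k,\sigma)$-learner that always alternates at most $a$ times. The value is $\infty$ if there is no such $a$.

Throughout, we put
$$\rho=\frac{n}{k\sigma}.$$

## 3. Lower Bounds on Query Alternations

**Theorem 3.1.** If $h,k,\sigma\ge\log n$ and $h+k\sigma\le n/2^{14}$, then

$$\mathrm{Alt}_5(n;h,k,\sigma)\ \ge\ \max\left\{\frac{n\log\rho}{1080\,hk},\ \frac{n}{160\,(h+k\sigma)}\right\}.$$

**Remark.** For $h=k=\sigma$, the second term is essentially Proposition 1.2 (1). The first term is larger by a factor of order $\log\rho$. For polynomial budgets it gives $\Omega(n/\log n)$ alternations already at width 5, where [3] gives $\Omega(n/\log^2 n)$.

Both terms come from one adversary, and we begin with the properties it needs. Let $d=2h+1$.

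A *lock system* with parameters $(K,r,\ell)$, where $K<n$, designates some disjoint intervals of $d$ positions in strings of length $m$ as *password fields*. It has a collection of *locks*, each with a *password* in $\Sigma^d$. Certain sets of locks, including the empty set, are *legal*. Each legal set $\Lambda$ has a language $L_\Lambda\in\mathcal F(n,m,5)$. We require two properties.

**(L1)** If $\Lambda$ and $\Lambda\cup\{z\}$ are legal, their languages agree on every string in which no password field holds the password of $z$.

**(L2)** Let $\Lambda$ be legal with $\|\Lambda\|\le K$, and let $p\in\Sigma^d$ differ from all its passwords. Then there are locks $z_\omega$, for $\omega\in[\ell]^r$, and a *template* $W$ as follows.

- Each $z_\omega$ has password $p$, and $\Lambda\cup\{z_\omega\}$ is legal.
- The template is a string of length $m$ with $2r\ell$ blank positions and with $p$ in every password field.
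- For $x_j,y_j\in\Sigma^\ell$, let $W(x_1,y_1,\dots,x_r,y_r)$ be obtained by writing $x_1y_1\cdots x_ry_r$ into the blanks from left to right. This string belongs to $L_{\Lambda\cup\{z_\omega\}}$ if and only if $x_j[\omega_j]=y_j[\omega_j]$ for all $j$.

We call the $\ell^r$ languages in (L2) the *candidates*. They are pairwise distinct by the last condition.

**Lemma 3.2.** Let $h\ge\log n$, and suppose there is a lock system with
$$(2\sigma/\ell)^{r/2}\le 2^{-k-1}. \tag{2}$$
Then every $(h,k,\sigma)$-learner for $\mathcal F(n,m,5)$ alternates at least $2K$ times in some execution.

**Proof.** The two facts below are a quantitative form of Angluin's approximate fingerprint argument [2].

**Fact 1.** If $X\subseteq\Sigma^\ell$ and $\|X\|\ge2^{\ell-\sigma}$, then some $x,y\in X$ agree in at most $\sqrt{2\sigma\ell}$ positions.

**Proof.** Let $f$ be the Hamming distance from a uniformly random string to $X$. Changing one bit changes $f$ by at most 1. By the bounded differences inequality [10], each of the events $f\ge\mathbf Ef+u$ and $f\le\mathbf Ef-u$ has probability at most $\exp(-2u^2/\ell)$. For $u=\sqrt{\sigma\ell/2}$, this is less than $2^{-\sigma}$.

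Since $f$ vanishes on $X$, we get $\mathbf Ef<u$. The bitwise complements of the members of $X$ also have probability at least $2^{-\sigma}$. Hence one of them is at distance less than $2u$ from $X$. □ Fact 1

**Fact 2.** In the situation of (L2), let $M$ be a dfa with at most $2^\sigma$ states. There is a filling of $W$ on which $M$ agrees with at most a fraction $2^{-k-1}$ of the candidates.

**Proof.** Choose $x_j,y_j$ successively for $j=1,\dots,r$. Fill the first $2(j-1)\ell$ blanks with $y_1y_1\cdots y_{j-1}y_{j-1}$. Classify the fillings of the next $\ell$ blanks by the state of $M$ just after the last of these blanks. Some class has at least $2^{\ell-\sigma}$ members. Take $x_j,y_j$ from it by Fact 1.

By induction on $j$, the dfa $M$ ends in the same state on
$$W^+=W(y_1,y_1,\dots,y_r,y_r)\quad\text{and}\quad W^-=W(x_1,y_1,\dots,x_r,y_r).$$
Every candidate contains $W^+$. At most a fraction $(2\sigma/\ell)^{r/2}$ of them contain $W^-$. Use $W^+$ if $M$ rejects both strings, and $W^-$ otherwise. □ Fact 2

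The adversary keeps a legal set $\Lambda$, initially empty, with one lock for each completed equivalence phase. Outside equivalence phases, $L_\Lambda$ is consistent with all answers given, and every password field of every counterexample holds a password of $\Lambda$. Membership queries are answered according to $L_\Lambda$.

Suppose $\|\Lambda\|\le K$, and the learner is about to halt or to start an equivalence phase. It has asked at most $2^h$ membership queries, and a string has fewer than $n$ password fields. Since $n(2^h+1)<2^d$, some $p\in\Sigma^d$ is not a password of $\Lambda$ and has not occurred in a password field of any membership query. Apply (L2) to $p$. By (L1), all candidates are consistent with all answers so far. There are at least two of them, since (2) implies $\ell>2$. Hence the learner cannot halt.

In the equivalence phase, the adversary returns the counterexamples of Fact 2. Each eliminates at most a fraction $2^{-k-1}$ of the original candidates. Some candidate would survive even $2^k+1$ queries, so the learner's budget forces it to end the phase while a candidate survives. The adversary adds the corresponding lock to $\Lambda$, which restores the invariant.

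Thus there are at least $K+1$ equivalence phases, and at least $2K$ alternations. □

**Proof of Theorem 3.1.** We construct two lock systems. In both, $m\le n/5$, and every language has at most four nonempty residuals at each level. Such a language has width at most 5 and a dfa with at most $4m+2\le n$ states.

*System 1: every lock has its own zone.* This is a bounded-width arrangement of the construction in [3]. Put
$$r=k+1,\qquad \ell=8\sigma,\qquad K+1=\left\lfloor\frac{n}{5(d+2r\ell)}\right\rfloor.$$
Then (2) holds. A string consists of $K+1$ *zones*. Each zone is a password field followed by $2r$ data fields of $\ell$ bits.

A lock consists of a zone, a password, and a tuple $\omega\in[\ell]^r$. A set of locks is legal if their zones are distinct. A string belongs to $L_\Lambda$ if the following holds for every lock of $\Lambda$ whose password fills the password field of its zone: for all $j$, data fields $2j-1$ and $2j$ of that zone agree at position $\omega_j$.

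An automaton that has not yet rejected needs to remember only whether the password of the current zone matches so far and, if so, one data bit. Property (L1) is immediate. For (L2), choose an unused zone and leave its data fields blank. Put $p$ in all password fields and 0 elsewhere.

Since $d+2r\ell\le32(h+k\sigma)$, Lemma 3.2 gives at least
$$2\left\lfloor\frac{n}{160(h+k\sigma)}\right\rfloor-2\ \ge\ \frac{n}{160(h+k\sigma)}\ \ge\ 1$$
alternations.

*System 2: the locks share the string.* Put
$$r=\left\lceil\frac{4(k+1)}{\log\rho}\right\rceil,\qquad K=\left\lfloor\frac{n}{40rd}\right\rfloor,\qquad \ell=Kd.$$
Since $\log\rho\le\log n\le k$, we have $r\le9k/\log\rho$. Together with $d\le3h$, this gives
$$\frac{n}{40rd}\ \ge\ \frac{n\log\rho}{1080\,hk}. \tag{3}$$
If $K=0$, the right side is less than 1, and System 1 already gives the required bound. So assume $K\ge1$. Then $\ell\ge n/(80r)$. As $\rho\ge2^{14}$,
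$$\frac{\ell}{2\sigma}\ge\frac{\rho\log\rho}{1440}\ge\sqrt\rho.$$
Therefore $(2\sigma/\ell)^{r/2}\le\rho^{-r/4}\le2^{-k-1}$, which is (2).

A string now consists of $2r$ *parts*, each having $2K$ *slots*. A slot is a password field followed by a data field of $d$ bits. Thus $m=8rKd\le n/5$.

A lock consists of a password $p$ and, for each $j\in[r]$, a slot number $i_j\in[2K]$ and a position $\pi_j\in[d]$. It *fires* in part $2j-1$ or part $2j$ if slot $i_j$ of that part has $p$ in its password field and 1 at position $\pi_j$ of its data field. A set of locks is legal if the passwords are distinct and, for each $j$, the slot numbers $i_j$ are distinct. A string belongs to $L_\Lambda$ if, for every $j$, the total number of firings in parts $2j-1$ and $2j$ is even.

At most one lock inspects any slot. An automaton therefore needs to remember only the current parity and whether the password in the current slot matches so far. This gives at most four nonempty residuals per level. Property (L1) is again immediate.

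For (L2), choose for each $j$ a set of $K$ slot numbers not used by $\Lambda$ for that $j$. Leave the data fields of these slots blank in parts $2j-1$ and $2j$. Put $p$ in all password fields and 0 elsewhere. An index $\omega_j\in[\ell]$ names one of the chosen slots and a position in it, and this defines $z_\omega$. On a filling of the template, no lock of $\Lambda$ fires, while $z_\omega$ fires $x_j[\omega_j]+y_j[\omega_j]$ times in parts $2j-1$ and $2j$. So (L2) holds.

Lemma 3.2 gives $2K\ge n/(40rd)$ alternations, and (3) completes the proof. □

## 4. Learning with Consecutive Equivalence Queries

**Theorem 4.1.** There is an absolute constant $C_0$ such that, for all $h,k,\sigma\ge C_0\log n$, the class $\mathcal F(n,m,w)$ has an $(h,k,\sigma)$-learner with the following properties.

(a) If $k\sigma\ge16m\log w$, it asks no membership queries.

(b) It alternates at most
$$1+C_0\left(\frac{n\log(w+\rho)}{hk}+\frac{n}{h+k\sigma/\log w}\right)$$
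times.

The proof uses two lemmas. The first shows that one equivalence phase can refute all automata that differ from a given one in a few places. The second shows that a membership phase that finds few new states changes the automaton, in effect, in only a few places. Together they force the learner to find many new states after every unsuccessful equivalence phase.

A *program* is a sequence $P=(\delta_1,\dots,\delta_m)$ of maps $\delta_i:[w]\times\Sigma\to[w]$. On $x\in\Sigma^m$, it starts in state 1, reads $x[i]$ using $\delta_i$, and accepts if it ends in state 1. Every target is accepted by some program, and there are $w^{2wm}$ programs.

For a length $g$, divide $[m]$ into $G=\lceil m/g\rceil$ consecutive *segments* of length $g$, the last possibly shorter. A program is a *$q$-variant* of a program $H$ if their maps coincide outside some set of at most $q$ segments.

**Lemma 4.2.** Let $H$ be a program, $1\le q\le G$, and $t\ge1$. There is a procedure that asks no membership queries and at most
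$$12n^3\binom Gq w^{2q}\,2^{qg/t}$$
equivalence queries, each with at most $nw^{2t}$ states. It either receives "yes", or collects a set of counterexamples such that every $q$-variant of $H$ misclassifies at least one of them.

**Proof.** The procedure treats the $\binom Gq$ sets $I$ of $q$ segments in turn. Fix $I$. Let $V$ be the set of programs that coincide with $H$ outside $I$ and classify all counterexamples received so far correctly. Put
$$\eta=\tfrac14\,w^{-2q}\,2^{-qg/t}.$$
For nonempty $V$, we construct a hypothesis such that every counterexample to it removes at least $\eta\|V\|$ members of $V$.

A *window* assigns bits to the positions in the segments of $I$. There are at most $2^{qg}$ windows. A *trace* assigns an entry state and an exit state to each segment of $I$. There are $w^{2q}$ traces.

For a window $y$ and a trace $\tau$, the *cell* $V(y,\tau)$ consists of the programs in $V$ that, in every segment of $I$, go from the given entry state to the given exit state on the given bits. Cells with the same window may overlap.

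**Claim 1.** Let $x\in\Sigma^m$ have window $y$, and let $\tau$ be the trace of the run of $P\in V$ on $x$. Then $P\in V(y,\tau)$, and every member of this cell classifies $x$ as $P$ does.

**Proof.** The first assertion is the definition. Let $P'$ be in the cell. The runs of $P$ and $P'$ on $x$ start in the same state. If they enter a segment in the same state, they also leave it in the same state. For a segment of $I$, this follows from the definition of the cell. For any other segment, both use the maps of $H$. Hence the runs end in the same state. □ Claim 1

Call $P\in V$ *rare for $y$* if it lies in some cell $V(y,\tau)$ with fewer than $\eta\|V\|$ members. Rarity depends only on the window, and not on the rest of the input.

**Claim 2.** There is a list $P_1,\dots,P_{2t-1}$ of members of $V$, with repetitions allowed, such that for every window at most $t-1$ entries are rare.

**Proof.** For a fixed window, the fraction of rare programs is at most $w^{2q}\eta=\frac14 2^{-qg/t}$. Choose the entries independently and uniformly from $V$. The probability that at least $t$ of them are rare for this window is at most
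$$\binom{2t-1}{t}4^{-t}\,2^{-qg}<2^{-qg}.$$
The sum over all windows is less than 1. □ Claim 2

The hypothesis accepts the strings of length $m$ that are accepted by at least $t$ entries of this list. Running the entries side by side gives a dfa with at most $(m+1)w^{2t-1}+1\le nw^{2t}$ states.

Any counterexample $x$ has length $m$, and at least $t$ entries misclassify it. By Claim 2, one of these is not rare for the window of $x$. By Claim 1, a whole cell of at least $\eta\|V\|$ programs misclassifies $x$.

Initially $\ln\|V\|\le2wm\ln w\le2n^3$. Thus, unless the answer "yes" is received, $V$ is empty after at most $2n^3/\eta+1\le3n^3/\eta$ queries. Summing over $I$ proves the lemma. □

We next describe the membership phases. Put $b=\lfloor h/2\rfloor$, and let $L$ be the target.

A *table* consists of sets $S_i\subseteq\Sigma^i$ and $E_i\subseteq\Sigma^{m-i}$ for $0\le i\le m$. For $u\in\Sigma^i$, let $row(u)=(L(ue))_{e\in E_i}$. The members of each $S_i$ always have distinct rows. Hence $\|S_i\|\le w_i(L)$, and by (1) the sets $S_i$ contain at most $2n$ strings in total. Initially $S_i=\{0^i\}$, $E_m=\{\lambda\}$, and all other $E_i$ are empty.

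The table is *closed* if, for all $i\in[m]$, $u\in S_{i-1}$, and $c\in\Sigma$, some member of $S_i$ has the same row as $uc$. A closed table defines a program whose transition from $u$ on $c$ goes to that member. Its states are numbered as follows.

- For $i<m$, the members of $S_i$ are numbered in order of insertion.
- A member of $S_m$ has number 1 if it belongs to $L$, and number 2 otherwise.
- Transitions from unused numbers go to 1.

Write $\delta(u,v)$ for the member of $S_{i+|v|}$ reached from $u\in S_i$ on input $v$. A closed table is *checked* if
$$row(uv)=row(\delta(u,v))$$
for all $i$, all $u\in S_i$, and all $v$ with $|v|\le\min\{b,m-i\}$. This is a level-by-level version of lookahead [3].

The table is extended by two operations.

*Closing.* If the row of $uc$ is missing from $S_i$, add $uc$ to $S_i$.

*Repairing* (as in [12]). Suppose the table is closed, and we know $u\in S_i$ and strings $v,e$ with $|uve|=m$ and
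$$L(uve)\ne L(\delta(u,v)\,e). \tag{4}$$
For $0\le j\le|v|$, let $u_j=\delta(u,v[1]\cdots v[j])$ and $e_j=v[j+1]\cdots v[|v|]\,e$. Ask for all the values $L(u_je_j)$. The first and last differ by (4), so for some $j\ge1$,
$$L(u_{j-1}v[j]\,e_j)\ne L(u_je_j).$$
Add $u_{j-1}v[j]$ to $S_{i+j}$ and $e_j$ to $E_{i+j}$. The new string had the same row as $u_j$, and $e_j$ now separates the two. So the rows remain distinct.

If a closed table is not checked, the violation supplies an instance of (4). So does any $x\in\Sigma^m$ that its program misclassifies, with $u=e=\lambda$ and $v=x$. Each operation adds one string to some $S_i$, and $E_i$ changes only when $S_i$ grows.

**Lemma 4.3.** Let $H$ and $H'$ be the programs of two closed and checked tables, the second obtained from the first by $s$ operations. There is a program $P$ that accepts the same strings as $H'$ and coincides with $H$ outside at most $s/b$ intervals of total length at most $2s$.

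**Proof.** Call level $i$ *stable* if $S_i$ did not grow or if $i=m$. Level 0 is stable. At every stable level, $E_i$ is the same in both tables. For consecutive stable levels $i<j$, call the interval of positions $i+1,\dots,j$ a *gap*. It is *short* if $j-i\le b$, and *long* otherwise.

Consider a short gap, and let $u\in S_i$ and $v\in\Sigma^{j-i}$. Both tables are checked, so each program goes from $u$ on $v$ to the member of its set $S_j$ whose row is $row(uv)$. If $j<m$, this is the same string with the same number in both tables. If $j=m$, its number is determined by $L(uv)$. Thus $H$ and $H'$ have the same overall effect on $S_i$ across the gap, although their individual maps may differ.

Let $P$ use the maps of $H$ in short gaps and those of $H'$ in long gaps. By induction, $P$ and $H'$ are in the same state at every stable level, on every input. Hence they accept the same strings.

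A long gap of length $l$ has $l-1\ge b$ interior levels, and each of them received a new string. There are therefore at most $s/b$ long gaps. Since $l\le2(l-1)$, their total length is at most $2s$. □

**Proof of Theorem 4.1.** We take $C_0$ large enough for all estimates below. Put
$$t=\left\lfloor\frac{\sigma}{4\log w}\right\rfloor\ge\frac{\sigma}{8\log w}.$$
The hypotheses of Lemma 4.2 then have at most $n2^{\sigma/2}\le2^\sigma$ states.

*Case 1: $kt\ge2m$.* This includes the situation in (a). Apply Lemma 4.2 to any $H$, with $g=m$ and $q=G=1$. Every program is a 1-variant of $H$, including a program for the target. So the procedure receives "yes". It uses at most $12n^5\,2^{k/2}\le2^k$ equivalence queries and no membership queries.

*Case 2: $kt<2m$.* Put
$$\mu=\log\frac{96w^2m}{kt},\qquad q=\left\lfloor\frac{k}{8\mu}\right\rfloor,\qquad g=\left\lfloor\frac{kt}{8q}\right\rfloor.$$
Since $1\le\mu\le\log(96n^3)\le k/8$, both $q$ and $g$ are positive, and
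$$q\ge\frac{k}{16\mu},\qquad \frac{kt}{16}\le qg\le\frac{kt}{8}<m. \tag{5}$$
In particular, $q\le G\le2m/g$. The learner is shown in Figure 1.

```
1. build the initial table; X := empty set;
2. repeat
3.    close and repair until the table is closed and checked,
         and its program H classifies all of X correctly;
4.    run the procedure of Lemma 4.2 on H, with parameters g, q, t;
5.    if a hypothesis was answered "yes" then output it and halt
6.    else X := the counterexamples collected in line 4.
```
Figure 1: The learner for Case 2

There are fewer than $2n$ table operations in the whole execution, so line 3 always terminates. After an unsuccessful run of line 4, the program $H$ misclassifies a member of $X$, because it is a variant of itself. At least one more operation follows. Hence line 4 is run at most $2n$ times, and the learner halts with a correct dfa.

*Membership queries.* Closing and checking use only strings $uve$ with $u\in S_i$, $|v|\le b$, and $e\in E_{i+|v|}$. There are at most $2n\cdot2^{b+1}\cdot2n$ of these. Each repair uses at most $n$ further queries. The total is at most $10n^2\,2^b\le2^h$.

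*Equivalence queries.* By (5),
$$\binom Gq w^{2q}\le\left(\frac{3Gw^2}{q}\right)^q\le\left(\frac{96w^2m}{kt}\right)^q=2^{q\mu}\le2^{k/8},$$
and $2^{qg/t}\le2^{k/8}$. The total is at most $24n^4\,2^{k/4}\le2^k$.

*Alternations.* Consider an unsuccessful run of line 4 on $H$. Suppose the next run of line 3 performs $s$ operations and produces $H'$. Take $P$ from Lemma 4.3. Like $H'$, it classifies all of $X$ correctly, so it is not a $q$-variant of $H$.

In particular $P\ne H$, which gives $s\ge b$. Moreover, an interval of length $l$ meets at most $l/g+2$ segments. Hence
$$q<\frac{2s}{g}+\frac{2s}{b},\qquad\text{and so}\qquad s>\tfrac14\min\{qg,qb\}.$$
By (5) and $b\ge h/3$, we have $qg\ge k\sigma/(128\log w)$ and $qb\ge hk/(48\mu)$. Therefore
$$s=\Omega\left(\min\left\{\frac{hk}{\mu},\ h+\frac{k\sigma}{\log w}\right\}\right).$$

The values of $s$ add up to less than $2n$. So the number of unsuccessful runs of line 4 is
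$$N=O\left(\frac{n\mu}{hk}+\frac{n}{h+k\sigma/\log w}\right).$$
The learner alternates at most $2N+1$ times. Finally, $\mu\le\log(768w^3\rho)=O(\log(w+\rho))$, which proves (b). □

## 5. Trade-off Between Alternations and Queries

**Proof of Theorem 1.3.** Suppose $h+k\sigma\le n/C$, with $C$ sufficiently large. The lower bound is Theorem 3.1. Since $w$ is fixed and $\rho\ge C$, we have $\log(w+\rho)=O(\log\rho)$. Also $n/(h+k\sigma)\ge1$. Thus Theorem 4.1 (b) gives a matching upper bound.

Suppose $h+k\sigma\ge Cn$. If $h\ge n$, the learner asks all strings of length $m$ as membership queries. Otherwise $k\sigma\ge16n\log w$, and Theorem 4.1 (a) applies. □

Over a wide range of budgets, the width does not matter.

**Corollary 5.1.** Fix $\varepsilon>0$ and let $n$ be sufficiently large. If $h,k,\sigma\ge C_0\log n$, $h\le\sigma$, and $k\sigma\le n^{1-\varepsilon}$, then, uniformly for $5\le w\le n$,
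$$\mathrm{Alt}_w(n;h,k,\sigma)=\Theta\left(\frac{n\log n}{hk}\right).$$

**Proof.** We have $h+k\sigma\le2n^{1-\varepsilon}$ and $\log\rho\ge\varepsilon\log n$, so Theorem 3.1 gives the lower bound. Every term in Theorem 4.1 (b) is $O(n\log n/(hk))$, because $hk\le k\sigma\le n$. □

We now prescribe the number of alternations, as in Proposition 1.2 (1). Let $k_w(n,a)$ be the least integer $k\ge\log n$ with $\mathrm{Alt}_w(n;k,k,k)\le a$. Thus $2^{k_w(n,a)}$ is the least common budget for the two numbers of queries and the hypothesis size.

**Corollary 5.2.** For $5\le w\le n$ and $0\le a\le n/\log n$,
$$\Omega\left(\sqrt{\frac{n\log(a+2)}{a+2}}\right)\ \le\ k_w(n,a)\ \le\ O\left(\sqrt{\frac{n\log(a+w)}{a+2}}\right).$$
The bounds match for all $a$ when $w$ is fixed, and for all $w$ when $a\ge n^\varepsilon$.

**Proof.** Write $a'=a+2$, and let $B$ be a sufficiently large constant.

For the upper bound, take $k=\lceil B\sqrt{n\log(a+w)/a'}\,\rceil$. Since $a\le n/\log n$, we have $k\ge C_0\log n$. If $a\le1$, then $k^2\ge16n\log w$, and Theorem 4.1 (a) applies. If $a\ge2$, then $\rho=n/k^2\le a$, and Theorem 4.1 (b) bounds the number of alternations by
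$$1+\frac{2C_0\,n\log(a+w)}{k^2}\ \le\ 1+\frac{2C_0a'}{B^2}\ \le\ a.$$

For the lower bound, suppose $\log n\le k\le B^{-1}\sqrt{n\log a'/a'}$. Then
$$\rho\ge\frac{B^2a'}{\log a'}\ge\max\{2^{15},\sqrt{a'}\}.$$
Hence $k+k^2\le n/2^{14}$, and Theorem 3.1 gives at least
$$\frac{\rho\log\rho}{1080}\ge\frac{B^2a'}{2160}>a$$
alternations. □

**Remark.**

(1) For $a=0$, the learner in this proof asks only equivalence queries. Thus $2^{O(\sqrt n)}$ equivalence queries of size $2^{O(\sqrt n)}$ suffice for every fixed width. The languages behind Proposition 1.1 (2) have fixed length and bounded width, so Angluin's exponent is optimal for targets of that kind.

(2) For unrestricted width and $a=n^{o(1)}$, the two bounds of Corollary 5.2 differ by a factor of at most $O(\sqrt{\log n})$. We have not closed this gap.
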